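# A LEAVE-ONE-OUT PROOF OF BOOTSTRAP CONSISTENCY IN HIGH DIMENSIONAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

A short proof is given of Mammen's (1993) theorem on the bootstrap and the wild bootstrap for a least squares contrast with random design and growing dimension $p$. One leave-one-out estimate for weighted least squares treats the estimator and both procedures together. We assume bounded fourth moments of the design projections, weighted by $1+\varepsilon^2$, a bounded error variance and a Lindeberg condition. If the errors have conditional mean zero, both procedures are then consistent for $p/n\to0$. Otherwise $p^2/n\to0$ suffices for both, and $p^4/n^3\to0$ with one further moment bound suffices for the bootstrap. Consistency holds in Lévy distance, and in Kolmogorov distance if the asymptotic variance stays away from zero. This last condition is tacit in the original theorem, and an example shows that it cannot be omitted.

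*AMS subject classifications.* Primary 62G09; secondary 62F12, 62J05.

*Key words and phrases.* Bootstrap, wild bootstrap, increasing dimension, leave-one-out, Efron–Stein inequality.

## 1. Introduction.

The purpose of this note is to give an elementary proof of Theorem 1 in Mammen (1993). The data are i.i.d. pairs $(X_i,Y_i)\in\mathbf R^p\times\mathbf R$ with finite second moments, written as

$$Y_i=X_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The vector $\beta$ gives the best linear predictor and the design is standardized. For a generic copy $(X,\varepsilon)$ this means

$$EX\varepsilon=0,\qquad EXX^T=I_p. \tag{1.2}$$

The dimension and the law of the data may change with $n$, although the notation does not show it. The errors may be heteroscedastic, and $E(\varepsilon|X)$ need not vanish. Let $\hat\beta$ be the least squares estimator and put $\hat\varepsilon_i=Y_i-X_i^T\hat\beta$. Least squares estimators may be defined arbitrarily when their Gram matrix is singular. For a nonrandom unit vector $c$, the law of $\sqrt n\,c^T(\hat\beta-\beta)$ is to be estimated in one of two ways.

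**Bootstrap.** Draw $J_1,\dots,J_n$ uniformly from $\{1,\dots,n\}$, independently of each other and of the data. Let $\hat\beta^*$ be the least squares estimator for the pairs $(X_{J_k},Y_{J_k})$.

**Wild bootstrap.** Draw i.i.d. variables $U_1,\dots,U_n$, independently of the data, from a fixed law with mean 0 and variance 1. Let $\hat\beta^W$ be the least squares estimator for the pairs $(X_i,X_i^T\hat\beta+U_i\hat\varepsilon_i)$. All three constructions in Mammen (1993) have this form.

The first procedure goes back to Efron (1982) and was analysed for fixed $p$ by Freedman (1981). The second goes back to Wu (1986). For growing $p$, Chang, Kuchibhotla and Rinaldo (2023) obtain Berry–Esseen bounds for a bias corrected estimator when $p=o(n^{2/3})$, up to logarithmic factors and with higher error moments. El Karoui and Purdom (2018) show that resampling pairs becomes unreliable when $p/n$ has a positive limit.

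The only proof of the complete theorem known to us is Mammen's. It controls the Gram matrix in operator norm by counting graphs in a trace moment. It then expands the inverse in a power series and requires the mean and variance of each term. The order of the moment and of the series grows without bound as the growth exponent of $p$ approaches 1. Both steps are then repeated for the resample.

The proof below uses no trace moments, no graphs and no power series, and nothing is repeated for the resample. A resample is the original sample with weights, so we study least squares with fixed weights and compute the effect of deleting one observation. A second moment bound for this effect linearizes all three estimators. The same deletion formula shows that, to leading order, the bias is proportional to the mean square of the weights. This mean square is 1 for the sample and close to 2 for a resample. The difference $\hat\beta^*-\hat\beta$ therefore carries one copy of the bias, as it should.

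The ingredients are known. The plan of comparing three linear expansions, and the formula for the bias, are Mammen's. The deletion formulas are classical. For their combination with the inequality of Efron and Stein (1981) in regression see El Karoui (2013), and for resamples treated as weighted regressions see El Karoui and Purdom (2018). We need only a lower bound for the Gram matrix. That such bounds are easier than two-sided ones is shown by Srivastava and Vershynin (2013), Koltchinskii and Mendelson (2015) and Oliveira (2016), who also applies them to least squares. We obtain ours by random rounding, an idea taken from Livshyts (2021). None of these results is assumed here. Beyond elementary facts, the proof quotes only Lindeberg's central limit theorem.

Section 2 states the theorem and relates it to the original formulation. Section 3 contains the proof.

## 2. Consistency of the two procedures.

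Write $\mathscr L^*$ and $E^*$ for law and expectation given the data, and $d_\infty$ for the Kolmogorov distance. Put

$$\xi_i=(c^TX_i)\varepsilon_i,\qquad \sigma^2=E\xi_1^2 .$$

**Theorem 1.** *In the model (1.1), (1.2) let $\|c\|=1$ and suppose that*

$$p/n\to0, \tag{2.1}$$

$$\sup_n\sup_{\|d\|=1}E\big(1+(d^TX)^4\big)(1+\varepsilon^2)<\infty, \tag{2.2}$$

$$E\xi_1^2\,\mathbf 1\{\xi_1^2\ge\eta n\}\to0\quad\text{for each }\eta>0, \tag{2.3}$$

$$\liminf_n\sigma^2>0. \tag{2.4}$$

*Consider the following three conditions:*

- (A) $E(\varepsilon|X)=0$;
- (B) $p^2/n\to0$;
- (C) $p^4/n^3\to0$ *and* $\sup_n\sup_{\|d\|=1}E|d^TX|^5|\varepsilon|<\infty$.

*Under any one of* (A), (B), (C),

$$d_\infty\Big(\mathscr L^*\big(\sqrt n\,c^T(\hat\beta^*-\hat\beta)\big),\ \mathscr L\big(\sqrt n\,c^T(\hat\beta-\beta)\big)\Big)\to0\quad\text{in probability}. \tag{2.5}$$

*Under* (A) *or* (B),

$$d_\infty\Big(\mathscr L^*\big(\sqrt n\,c^T(\hat\beta^W-\hat\beta)\big),\ \mathscr L\big(\sqrt n\,c^T(\hat\beta-\beta)\big)\Big)\to0\quad\text{in probability}. \tag{2.6}$$

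*Without (2.4), both statements hold with the Lévy distance in place of $d_\infty$.*

Mammen assumes (2.3), that $E\varepsilon^2$ is bounded away from 0 and $\infty$, and that for a fixed $\delta>0$ and $K=\lceil2/\delta\rceil$,

$$p^{1+\delta}/n\to0,\qquad \sup_n\sup_{\|d\|=1}E|d^TX|^{4K}(1+\varepsilon^2)<\infty .$$

He states (2.5) under (A) or $\delta\ge1/3$, and (2.6) under (A) or $\delta\ge1$. Since $K\ge1$, his assumptions give (2.1) and (2.2). If $\delta\ge1$, then (B) holds. If $1/3\le\delta<1$, then $K\ge3$ and (C) holds. So Theorem 1 covers each of his cases, and the number of moments no longer depends on $\delta$.

Condition (2.4) is not printed in the original theorem, but the assertions about $d_\infty$ are false without a condition of this kind. Take $p=c=1$, $\beta=0$ and $n\ge2$. Let $(X,\varepsilon)$ equal $(0,\pm1)$ with probability $1/4$ each, $(\sqrt2,\pm1)$ with probability $1/(2n)$ each, and $(\sqrt2,0)$ otherwise. Then (A) and all the printed assumptions hold for every $\delta$. The number of nonzero $\xi_i$ is asymptotically Poisson with mean 1. When it is 1 we have $\hat\beta\ne0$, so the sampling law has mass at most $1-e^{-1}+o(1)$ at zero. When it is 0, which happens with limiting probability $e^{-1}$, both bootstrap laws have mass $1-o_P(1)$ at zero. Hence (2.5) and (2.6) fail.

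## 3. Proofs.

**Proof of Theorem 1.** Assume (2.1)–(2.3) and one of (A), (B), (C). Put

$$r=p/n,\qquad b=-n^{-1/2}E\,\xi_1\|X_1\|^2,\qquad N_i=\#\{k:J_k=i\}.$$

The theorem will follow from the expansions

$$\sqrt n\,c^T(\hat\beta-\beta)=b+n^{-1/2}\sum_i\xi_i+o_P(1), \tag{3.1}$$

$$\sqrt n\,c^T(\hat\beta^*-\hat\beta)=b+n^{-1/2}\sum_i(N_i-1)\xi_i+o_P(1), \tag{3.2}$$

$$\sqrt n\,c^T(\hat\beta^W-\hat\beta)=n^{-1/2}\sum_iU_i\xi_i+o_P(1), \tag{3.3}$$

in which $o_P$ refers to the joint law of data and resampling.

Fix $M\ge1$ and consider nonrandom integer weights with

$$w_i\ge0,\qquad\sum_iw_i=n,\qquad\sum_iw_i^3\le Mn. \tag{3.4}$$

Below, $n$ is large, and $C$ and $\kappa$ denote positive constants depending only on $M$ and the moment bounds. All estimates are uniform in the indices and in weights satisfying (3.4). Matrix norms are operator norms. Define

$$S=\frac1n\sum_jw_jX_jX_j^T,\qquad Z=\frac1n\sum_jw_jX_j\varepsilon_j,\qquad R=\begin{cases}S^{-1}&\text{if }\lambda_{\min}(S)\ge1/4,\\0&\text{otherwise,}\end{cases}$$

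$$\theta=RZ,\qquad \Delta=\sqrt n\,c^T(\theta-Z).$$

Thus $\|R\|\le4$. If $R\ne0$, then $\theta=\hat\beta_w-\beta$, where $\hat\beta_w$ is the weighted least squares estimator, and $\Delta$ is the error of its linear approximation.

Define $S_i,Z_i,R_i,\theta_i,\Delta_i$ by the same formulas with the $i$th summands deleted. They are independent of $(X_i,\varepsilon_i)$. Let $B_i=\{\lambda_{\min}(S_i)<1/4\}$. Outside $B_i$ we have $R_i=S_i^{-1}$ and, since $S\ge S_i$, also $R=S^{-1}$.

**Lemma 0.** *For unit vectors $d_1,\dots,d_k$ with $k\le4$,*

$$E(1+\varepsilon^2)\prod_{j=1}^k|d_j^TX|\le C.$$

*Under* (C) *the same holds for $k=5$ with $|\varepsilon|$ in place of $1+\varepsilon^2$. In both bounds any pair of factors $|d_j^TX|$ may be replaced by $\|X\|^2/p$.*

*Proof.* The product is at most $1+\sum_j(d_j^TX)^4$ for $k\le4$, and at most $\sum_j|d_j^TX|^5$ for $k=5$. Moreover $\|X\|^2/p$ is the average of $(e_l^TX)^2$ over the standard basis $e_1,\dots,e_p$. □

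In particular $|b|\le Cp/\sqrt n$.

**Lemma 1.** *For all $i,j$ we have $P(B_i\,|\,X_j,\varepsilon_j)\le e^{-\kappa n}$.*

*Proof.* Put

$$G=\frac1n\sum_{k\ne i,j}w_kX_kX_k^T\,\mathbf 1\{\|X_k\|^2\le n\}.$$

This matrix is independent of $(X_j,\varepsilon_j)$, and $G\le S_i$, $\operatorname{tr}G\le n$. Let $V$ be the set of $v\in n^{-1/2}\mathbf Z^p$ with $\big|\|v\|-1\big|\le\sqrt r$. For $v\in V$ the integer vector $\sqrt n\,v$ has $\ell_1$ norm at most $2\sqrt{np}$. Since $\sum_{m\in\mathbf Z^p}2^{-\|m\|_1}=3^p$, we get $\#V\le3^p4^{\sqrt{np}}=e^{o(n)}$.

On $B_i$ there is a unit vector $d$ with $d^TGd<1/4$. Round its coordinates independently and without bias to neighbouring multiples of $n^{-1/2}$. The result $v$ lies in $V$. Each coordinate has variance at most $1/(4n)$, so the mean of $v^TGv$ over the rounding is at most $d^TGd+\operatorname{tr}G/(4n)<1/2$. Hence $B_i$ implies $v^TGv<1/2$ for some $v\in V$.

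For fixed $v\in V$, the variable $nv^TGv$ is a sum of independent terms $y_k\ge0$. The truncation lowers $E(v^TX)^2$ by at most $E(v^TX)^2\|X\|^2/n\le Cr$. Also $w_i+w_j=o(n)$. Therefore $\sum Ey_k\ge3n/4$, and Lemma 0 gives $\sum Ey_k^2\le Cn$. Since $e^{-x}\le1-x+x^2$ for $x\ge0$,

$$P(v^TGv<1/2)\le e^{tn/2}\prod_kEe^{-ty_k}\le\exp(-tn/4+Ct^2n),\qquad t>0.$$

Take $t=1/(8C)$ and sum over $V$. □

**Lemma 2.** *Put $D_i=R_i-I$. For every unit vector $d$,*

$$E\|\theta_i\|^2\le Cr,\qquad E\|D_id\|^2\le Cr,\qquad\|ED_i\|\le C(1+w_i)r.$$

*Proof.* Let $A=I-S_i$, so that $EA=(w_i/n)I$. Adding variances of independent terms gives $E\|Z_i\|^2\le Cr$ and $E\|Ad\|^2\le Cr$ by Lemma 0. The first claim follows from $\|R_i\|\le4$. Both on and outside $B_i$,

$$D_i=R_iA-\mathbf 1_{B_i}I=A+D_iA-\mathbf 1_{B_i}I .$$

The first expression and Lemma 1 give the second claim. By the second expression and the Cauchy–Schwarz inequality,

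$$|d^T(ED_i)d|\le w_i/n+E\|D_id\|\|Ad\|+P(B_i)\le C(1+w_i)r.$$

This is the third claim, because $ED_i$ is symmetric. □

We now compute the effect of one observation. Put

$$a_i=c^TR_iX_i,\qquad\tilde\varepsilon_i=\varepsilon_i-X_i^T\theta_i,\qquad h_i=\frac{w_i}nX_i^TR_iX_i,$$

so that $0\le h_i\le4w_i\|X_i\|^2/n$. Outside $B_i$, direct multiplication gives $SR_iX_i=(1+h_i)X_i$ and $S(\theta-\theta_i)=(w_i/n)X_i\tilde\varepsilon_i$. Therefore, outside $B_i$,

$$c^TRX_i=\frac{a_i}{1+h_i},\qquad c^T(\theta-\theta_i)=\frac{w_i}n\,\frac{a_i\tilde\varepsilon_i}{1+h_i},\qquad\varepsilon_i-X_i^T\theta=\frac{\tilde\varepsilon_i}{1+h_i}. \tag{3.5}$$

The next lemma is the central estimate. The case $k=1$ serves for (3.1) and (3.2), and the case $k=2$ for (3.3).

**Lemma 3.** *For $k=1,2$ put $\zeta_{i,k}=a_i\tilde\varepsilon_i(1+h_i)^{-k}-\xi_i$. Then $E\zeta_{i,k}^2\le C(1+w_i)r$.*

*Proof.* We have

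$$a_i\tilde\varepsilon_i-\xi_i=(c^TD_iX_i)\varepsilon_i-(c^TR_iX_i)(\theta_i^TX_i).$$

Given the other observations, the second moment of this expression is at most $C\|D_ic\|^2+C\|\theta_i\|^2$ by Lemma 0. By Lemma 2 its unconditional second moment is at most $Cr$. Since $0\le1-(1+h_i)^{-k}\le\min(1,2h_i)$,

$$\zeta_{i,k}^2\le2(a_i\tilde\varepsilon_i-\xi_i)^2+4\xi_i^2h_i .$$

Finally $E\xi_i^2h_i\le Cw_ir$ by Lemma 0. □

**Lemma 4.** $\operatorname{var}\Delta\le Cr$.

*Proof.* We use the Efron–Stein inequality in the form

$$\operatorname{var}\Delta\le\sum_iE(\Delta-\Delta_i)^2.$$

To verify it, let $E_i$ denote expectation given the first $i$ observations. The variance is $\sum_iE\big((E_i-E_{i-1})\Delta\big)^2$, and $E_i-E_{i-1}$ is an orthogonal projection in $L^2$ which annihilates $\Delta_i$.

By (3.5), and because $\theta_i$ and $a_i$ vanish on $B_i$,

$$\Delta-\Delta_i=n^{-1/2}w_i\zeta_{i,1}+\sqrt n\,c^T\theta\,\mathbf 1_{B_i}.$$

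Jensen's inequality gives $\|\theta\|^2\le16n^{-1}\sum_jw_j\|X_j\|^2\varepsilon_j^2$. So Lemma 1 yields $E\|\theta\|^2\mathbf 1_{B_i}\le Cpe^{-\kappa n}$. By Lemma 3 and (3.4),

$$\operatorname{var}\Delta\le\frac{Cr}n\sum_iw_i^2(1+w_i)+Cn^2pe^{-\kappa n}\le Cr.\qquad\square$$

**Lemma 5.** $E\Delta=b\,n^{-1}\sum_iw_i^2+o(1)$.

*Proof.* Since $EZ=0$, we have $E\Delta=n^{-1/2}\sum_iw_iE\,\varepsilon_ic^TRX_i$. Under (A) both this sum and $b$ vanish, because $R$ depends only on the design.

In the other cases use (3.5). By Lemma 1 the events $B_i$ contribute at most $C\sqrt{np}\,e^{-\kappa n}$. Also $E\varepsilon_ia_i=0$, by (1.2) and independence. Hence

$$E\Delta=-n^{-1/2}\sum_iw_i\,E\frac{\varepsilon_ia_ih_i}{1+h_i}+o(1). \tag{3.6}$$

Lemma 0, applied given the other observations, shows $E|\varepsilon_ia_i|h_i\le Cw_ir$. So the main term of (3.6), like $b$, is $O(p/\sqrt n)$. This settles case (B).

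Under (C), Lemma 0 gives $E|\varepsilon_ia_i|h_i^2\le Cw_i^2r^2$. Thus the denominators in (3.6) can be dropped at a total cost of $O(\sqrt n\,r^2)$. The matrices $Q_l=E\,\varepsilon(e_l^TX)XX^T$ satisfy $\|Q_l\|\le C$ by Lemma 0. Integrating first over $(X_i,\varepsilon_i)$, we get

$$E\,\varepsilon_ia_ih_i=\frac{w_i}n\sum_{l=1}^pE\,c^T(I+D_i)Q_l(I+D_i)e_l=\frac{w_i}n\sum_{l=1}^p\Big[c^TQ_le_l+O\big((1+w_i)r\big)\Big].$$

Here the two terms linear in $D_i$ are bounded by $C\|ED_i\|$, the quadratic term is bounded by $CE\|D_ic\|\|D_ie_l\|$, and Lemma 2 applies to both bounds. Since $\sum_lc^TQ_le_l=E\xi_1\|X_1\|^2=-\sqrt n\,b$, substitution in (3.6) yields

$$E\Delta=b\,n^{-1}\sum_iw_i^2+O(\sqrt n\,r^2).$$

The remainder tends to zero because $\sqrt n\,r^2=(p^4/n^3)^{1/2}$. □

**Proof of (3.1) and (3.2).** Lemmas 1, 4 and 5 show that, uniformly over (3.4),

$$\sqrt n\,c^T(\hat\beta_w-\beta)=n^{-1/2}\sum_iw_i\xi_i+b\,n^{-1}\sum_iw_i^2+o_P(1). \tag{3.7}$$

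The choice $w_i\equiv1$ gives (3.1).

The choice $w_i=N_i$ gives $\hat\beta_w=\hat\beta^*$. The counts are independent of the data. They satisfy (3.4) with probability at least $1-5/M$, since $EN_i^3\le5$. Conditioning on them, and letting first $n$ and then $M$ tend to infinity, we see that (3.7) holds for $w_i=N_i$. Next,

$$\sum_iN_i^2=n+2\sum_{k<l}\mathbf 1\{J_k=J_l\}.$$

The indicators are pairwise independent, so this sum has mean $2n-1$ and variance at most $2n$. As $|b|\le Cp/\sqrt n$, it follows that $b\,n^{-1}\sum_iN_i^2=2b+O_P(r)$. Subtracting (3.1) gives (3.2). □

**Proof of (3.3).** Take $w_i\equiv1$. The event $\bigcup_iB_i$ has probability at most $ne^{-\kappa n}$. Outside it, (3.5) gives

$$\sqrt n\,c^T(\hat\beta^W-\hat\beta)=n^{-1/2}\sum_iU_i(c^TRX_i)\hat\varepsilon_i=n^{-1/2}\sum_iU_i\xi_i+n^{-1/2}\sum_iU_i\zeta_{i,2}.$$

The last term has second moment $n^{-1}\sum_iE\zeta_{i,2}^2\le Cr$ by Lemma 3. □

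What remains is one-dimensional. Let $L(\eta)$ be the expectation in (2.3), and note that $\sigma$ is bounded. Splitting $\xi_i^2$ at the level $\eta n$ gives

$$P\big(\max_i\xi_i^2\ge\eta n\big)\le L(\eta)/\eta,\qquad E\Big|n^{-1}\sum_i\xi_i^2-\sigma^2\Big|\le\sigma\sqrt\eta+2L(\eta).$$

Hence $\max_i\xi_i^2/n$ and $n^{-1}\sum_i\xi_i^2-\sigma^2$ tend to zero in probability. So do $\bar\xi=n^{-1}\sum_i\xi_i$ and $E^*\min(1,|\rho|)$, where $\rho$ is the remainder in (3.2) or (3.3). Realize the samples for all $n$ on one probability space. Every subsequence then has a further subsequence along which these convergences hold almost surely and $\sigma$ tends to a limit $\sigma_0$.

Along such a subsequence the normalized sums in (3.1)–(3.3) converge in law to $N(0,\sigma_0^2)$, the last two conditionally for almost all data. This follows from Lindeberg's theorem, or from Chebyshev's inequality if $\sigma_0=0$:

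1. For (3.1), the variance is $\sigma^2$ and the Lindeberg condition is (2.3).
2. The sum in (3.2) equals $\sum_kn^{-1/2}(\xi_{J_k}-\bar\xi)$. Its terms are conditionally independent, centered and bounded by $2\max_i|\xi_i|/\sqrt n\to0$. Its conditional variance is $n^{-1}\sum_i\xi_i^2-\bar\xi^2\to\sigma_0^2$.
3. The sum in (3.3) has conditional variance $n^{-1}\sum_i\xi_i^2\to\sigma_0^2$. Its Lindeberg sum is at most this variance times $E^*U_1^2\mathbf 1\{U_1^2\max_i\xi_i^2\ge\eta n\}$, which tends to zero.

Thus, after subtraction of the nonrandom number $b$, the left sides of (3.1) and (3.2) have the same limit law. Under (A) or (B) we have $b\to0$, so this is also true of (3.3). The Lévy distance metrizes weak convergence and is invariant under a common shift. The Lévy distances in question therefore tend to zero almost surely along the subsequence.

Under (2.4) we have $\sigma_0>0$. The limiting distribution function is then continuous, so the convergence is uniform and the same conclusion holds for $d_\infty$. Since the initial subsequence was arbitrary, the convergence holds in probability along the whole sequence. This proves Theorem 1. □
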